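\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ue}{u_{\rm e}}
\newcommand{\ut}{u_{\rm tv}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\hspace{\fill}$\Box$\medskip}

\title{\bf The Price of Minimum Total Variation\\ for a Chain of Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\sf We ask how much energy is lost when a control is chosen to minimize its total variation. We consider the chain of $n\ge2$ integrators with a fixed horizon, fixed end states and an unconstrained scalar control. The control of minimum total variation is unique, and we prove that its energy is at most an absolute constant times the minimum energy, whatever the order $n$ and the boundary conditions. The same bound follows for the entire Pareto front of energy against total variation. More generally, the worst-case ratio of the $L^p$-norm of this control to the least possible $L^p$-norm is of exact order $\min\{\log n,\,p^2/(p-1)\}$, uniformly in $n$ and $p$. It is therefore bounded in $n$ for $1<p<\infty$, and of order $\log n$ for fuel ($p=1$) and peak force ($p=\infty$). We do not determine the best energy constant, but show that it is $4/3$ for the double integrator and at least $\pi^2/4$ over all orders. An example with friction shows that no such constant exists for general linear systems.
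\end{abstract}

\section{Introduction}

A chain of $n$ integrators models a motion planned through the $n$th derivative of position. The orders $n=2,3,4$ correspond to controlling acceleration, jerk and snap. Among the controls that carry out a given transfer, the one of least energy is a polynomial, and the one of least total variation is a step function.

For the double integrator, Kaya~\cite{Kaya} computed all the trade-offs between these two objectives. He found that the least total variation is always $2/3$ of the total variation of the minimum-energy control. This fixes the extent of the Pareto front along one axis. The present paper concerns the other axis: {\em how much energy does it cost to insist on minimum total variation, and does this cost grow with the order of the system?}

One might expect it to grow. The energy plays no part in the minimization. The resulting control has up to $n-1$ jumps, whose positions depend on the data and can be very close together. Moreover, every component of this control that is orthogonal to the polynomials of degree below $n$ consumes energy without affecting the final state. Indeed, we shall see that the relative cost is unbounded already for a point mass with viscous friction.

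For the chain of integrators, however, the cost is bounded. Let $R_{n,p}$ be the largest ratio, over all boundary conditions, of the $L^p$-norm of the minimum-total-variation control to the infimum of the $L^p$-norms of the feasible controls. We prove that, with absolute constants $c,C>0$,
\begin{equation}\label{main}
c\,L_{n,p}\le R_{n,p}\le C\,L_{n,p}\,,\qquad L_{n,p}:=\min\Big\{\log n,\ \frac{p^2}{p-1}\Big\},
\end{equation}
for all $n\ge2$ and $1\le p\le\infty$. Here $L_{n,1}=L_{n,\infty}=\log n$. Thus, for each $1<p<\infty$, this one control is optimal in $L^p$ up to a factor independent of $n$. The minimum-energy control does not share this property. It is given by a Legendre projection, and these projections are uniformly bounded in $L^p$ only for $4/3<p<4$, by the theorems of Pollard~\cite{Pollard} and Newman and Rudin~\cite{NR}.

Total variation has been used as a penalty against chattering in~\cite{CGPT}, where the increase in cost is estimated as the weight of the penalty tends to zero. Our bound holds for every weight. The closest work on the underlying moment problem is that of Bendory, Dekel and Feuer~\cite{BDF}, who build on~\cite{CFG,dCG}. They recover a spline from its polynomial moments and end values by minimizing total variation, provided that its knots are $4\pi/n$ apart in the variable $\arccos t$. No separation or sparsity is assumed here, and we obtain a norm estimate for all data in place of exact recovery. Results of a similar spirit are the theorem of Brown and Lucier~\cite{BL}, that best $L^1$ polynomial approximations are near-best in $L^p$ for $p<1$, and the stable near-minimizers studied in~\cite{KK}. To our knowledge, neither side of~\eqref{main} has appeared before.

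Most of our tools are classical: duality for moment problems~\cite{KN}, Jackson kernels and the inequalities of Bernstein and Markov~\cite{DL}, and the Hilbert transform~\cite{Grafakos}. The new step is Lemma~\ref{lem:test}. It builds, out of the adjoint variable itself, a polynomial that detects the jumps near a given time and has the correct sign at every other jump.

Section~\ref{sec:energy} recalls the minimum-energy problem. In Section~\ref{sec:tv} we give the optimality conditions for total variation, prove the upper bound in~\eqref{main}, and apply it to the Pareto front. Section~\ref{sec:examples} contains the examples, including those that prove the lower bound. Section~\ref{sec:conclusion} lists some open problems.

\section{Minimum-Energy Control}\label{sec:energy}

An affine change of time does not alter the ratios studied here, so we take the horizon to be $[-1,1]$. Unless stated otherwise, integrals and the norms $\|\cdot\|_p$ refer to this interval. For $n\ge2$ and $x^0,x^f\in\R^n$, consider
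\[
\mbox{(Pe) }\left\{\begin{array}{rl}
\min & \displaystyle\frac12\int_{-1}^1u^2(t)\,dt\\[4mm]
\mbox{subject to} & \dot x_i=x_{i+1}\ \ (1\le i<n)\,,\quad \dot x_n=u\,,\\[1mm]
& x(-1)=x^0\,,\quad x(1)=x^f\,.
\end{array}\right.
\]
Let $\cP_k$ be the space of real polynomials of degree at most $k$. The contribution of $u$ to $x_i(1)$ is $\int(1-t)^{n-i}u(t)\,dt/(n-i)!$. Hence the boundary conditions prescribe exactly the first $n$ moments of $u$. If $w$ is any feasible control, the feasible set is
\[
\cU(w):=\Big\{u\in L^1:\ \int Pu\,dt=\int Pw\,dt\ \mbox{ for all }P\in\cP_{n-1}\Big\}.
\]
We shall specify boundary conditions by naming such a $w$. The solution $\ue$ of Problem~(Pe) is the orthogonal projection of $w$ onto $\cP_{n-1}$.

\section{Minimization of Total Variation}\label{sec:tv}

\subsection{Problem Statement}

We identify controls that agree almost everywhere. A control $u$ has bounded variation if its derivative $du$ is a finite measure on $(-1,1)$, and then $\tv(u):=|du|((-1,1))$. As in~\cite{Kaya}, the initial and final values of $u$ are free. We study
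\[
\mbox{(Ptv)}\qquad \min_{u\in\cU(w)}\ \tv(u)\,.
\]
Lemma~\ref{lem:opt} below shows that there is a unique solution, which we denote by $\ut$. The ratio in~\eqref{main} can then be written as
\[
R_{n,p}=\sup\big\{\|\ut\|_p/\|w\|_p\ :\ w\in L^p,\ w\ne0\big\}.
\]
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $X\asymp Y$ when $cY\le X\le CY$.

\subsection{Optimality Conditions}

Let $\cP_n^0:=(1-t^2)\,\cP_{n-2}$. The derivatives of its elements are the polynomials in $\cP_{n-1}$ with zero mean. By integration by parts, a function $u$ of bounded variation lies in $\cU(w)$ if and only if $\int u\,dt=\int w\,dt$ and
\begin{equation}\label{parts}
\int\psi\,du=-\int\psi'w\,dt\qquad\mbox{for all }\psi\in\cP_n^0\,.
\end{equation}
For $\eta\in\cP_n^0$ with $\|\eta\|_\infty=1$, put $E:=\{t\in[-1,1]:|\eta(t)|=1\}$. We call $\eta$ an {\em adjoint polynomial} for a step function $u$ if $u$ jumps only at points of $E$, and each jump has the sign of $\eta$. Up to sign and normalization, $\eta$ plays the role of the adjoint variable of the same name in~\cite{Kaya}. The following lemma is an instance of standard duality (see~\cite{KN}).

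\begin{lemma}\label{lem:opt}
Every set $\cU(w)$ contains a step function that has an adjoint polynomial. Any such step function is the unique solution of Problem~(Ptv).
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{parts} is a linear functional on $\cP_n^0\subset C_0(-1,1)$. It attains its norm $V$ at some $\eta$ with $\|\eta\|_\infty=1$. By the Hahn--Banach theorem, it is represented by a measure $\mu$ of total mass $V$. Since $\int\eta\,d\mu=V$, this measure is concentrated on $E$ and has the sign of $\eta$. The points of $E$ are zeros of $\eta'$, so there are at most $n-1$ of them. The primitive of $\mu$ with the same mean as $w$ is the required step function.

Now let $u\in\cU(w)$ have the adjoint polynomial $\eta$, and let $v\in\cU(w)$ have bounded variation. Then $\tv(v)\ge\int\eta\,dv=\int\eta\,du=\tv(u)$. Equality forces $dv$ to be concentrated on $E$. The elements of $\cP_n^0$ take arbitrary values on $E$, so~\eqref{parts} then gives $dv=du$, and hence $v=u$.
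\end{proof}

\subsection{The Local Time Scale}

Polynomials of degree $n$ resolve shorter times near the ends of the horizon than in the middle. For $t,y\in\R$, set
\[
\delta(t):=\frac{\sqrt{(1-t^2)_+}}{n}+\frac1{n^2}\,,\qquad d_y(t):=|t-y|+\delta(y)\,,\qquad k(y,t):=\frac{\delta(y)^{1/2}}{d_y(t)^{3/2}}\,.
\]
For $P\in\cP_n$ with $\|P\|_\infty\le1$, the inequalities of Bernstein and Markov~\cite[Chapter~4]{DL} state that, on $[-1,1]$,
\begin{equation}\label{BM}
\sqrt{1-t^2}\,|P'|\le n\,,\qquad |P'|\le n^2\,,\qquad |(1-t^2)P''-tP'|\le n^2\,.
\end{equation}
They imply that
\begin{equation}\label{BM2}
|P'|\le2/\delta\,,\qquad |P''|\le C/\delta^2\,,\qquad |P'''|\le C/\delta^3\,.
\end{equation}
For the second bound, combine $|(1-t^2)P''|\le2n^2$ with $|P''|\le n^4$. For the third, apply the first bound to these two polynomials.

\begin{lemma}\label{lem:scale}
The following hold for all real $s,t,y$.
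\begin{itemize}
\item[(i)] $\delta(t)^2\le4\,\delta(y)\,d_y(t)$ and $d_t(y)\le2\,d_y(t)$.
\item[(ii)] If $|s-y|\le\delta(y)$, then $\delta(y)/16\le\delta(s)\le4\,\delta(y)$, $d_s(t)\asymp d_y(t)$ and $k(s,t)\asymp k(y,t)$.
\item[(iii)] For $1\le p\le\infty$, the operators
\[
Kf(y):=\int_\R k(y,t)\,|f(t)|\,dt\,,\qquad K_0f(y):=\int_{-1}^1\frac{|f(t)|}{d_y(t)}\,dt
\]
satisfy $\|Kf\|_{L^p(\R)}\le C\|f\|_{L^p(\R)}$ and $\|K_0f\|_p\le C\log n\,\|f\|_p$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $(1-t^2)_+$ is $2$-Lipschitz and $n^{-2}\le\delta(y)$. Hence $\delta(t)\le\delta(y)+\sqrt{2\,\delta(y)|t-y|}$, which gives (i).

In (ii) we have $\delta(s)\le d_s(y)\le2d_y(s)\le4\delta(y)$, and $\delta(y)^2\le4\delta(s)d_s(y)\le16\,\delta(s)\delta(y)$. The remaining comparisons follow.

For (iii), it suffices by Schur's test to bound the integrals of each kernel in each variable. We have $\int_\R k(y,t)\,dt=4$. By (i), $k(y,t)\le C\delta(t)^{1/4}d_t(y)^{-5/4}$, so $\int_\R k(y,t)\,dy\le C$. For $K_0$, use $d_y(t)\ge|t-y|+n^{-2}$.
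\end{proof}

Functions on $[-1,1]$ are extended by zero when $K$ or the Hilbert transform is applied to them. Put $a:=1/128$ and $I_y:=\{t\in[-1,1]:|t-y|\le a\,\delta(y)\}$.

\begin{lemma}\label{lem:bump}
For each $y\in[-1,1]$ there is $J_y\in\cP_{n-2}$ such that $J_y\ge1/2$ on $I_y$ and
\[
0\le J_y(t)\le C\,\big(\delta(y)/d_y(t)\big)^4\qquad\mbox{for all }t\in[-1,1]\,.
\]
\end{lemma}
\begin{proof}
Let $r:=\lfloor(n-2)/4\rfloor+1\ge n/8$. The Jackson kernel
\[
Z(\theta):=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^8
\]
is an even trigonometric polynomial of degree $4(r-1)\le n-2$. It satisfies $0\le Z\le Z(0)=1$, and $Z(\theta)\le C(1+n|\theta|)^{-8}$ for $|\theta|\le\pi$. Write $t=\cos\theta$ and $y=\cos\phi$, with $\theta,\phi\in[0,\pi]$, and define $J_y(t):=Z(\theta-\phi)+Z(\theta+\phi)$.

The distance from $\theta+\phi$ to $2\pi\mathbb Z$ is at least $|\theta-\phi|$. Also $|t-y|\le|\theta-\phi|\sin\phi+(\theta-\phi)^2/2$, so $d_y(t)/\delta(y)\le(1+n|\theta-\phi|)^2$. This proves the upper bound. Finally, $J_y(y)\ge1$ and $\|J_y\|_\infty\le2$. By~\eqref{BM2} and Lemma~\ref{lem:scale}(ii), $|J_y'|\le64/\delta(y)$ on $I_y$, which proves the lower bound.
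\end{proof}

\subsection{The Size of the Jumps}

Fix $\eta\in\cP_n^0$ with $\|\eta\|_\infty=1$, and let $E$ be as above. We want to estimate the jumps of $\ut$ near a point $y\in E$ by means of~\eqref{parts}. The polynomial $J_y$ is not suitable for this, since jumps of the opposite sign could cancel those near $y$. The product $\eta J_y$ has the right signs, but its degree is too high. The next lemma obtains the right signs within degree $n$, at the expense of a tail that decays only like $1/(t-y)$. Set
\[
\omega(t):=(1-t^2)\,\eta'(t)\,,\qquad b(t):=\frac{\omega'(t)}{n^2}\,,\qquad q_y(t):=\frac{t-y}{(t-y)^2+\delta(y)^2}\,.
\]
By~\eqref{BM}, $|\omega|\le n^2\delta$ and $|b|\le2$ on $[-1,1]$. It is important that $b$ does not depend on $y$.

\begin{lemma}[A sign-preserving test polynomial]\label{lem:test}
For each $y\in E$ there is $\psi_y\in\cP_n^0$ with the following properties.
\begin{itemize}
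\item[(i)] $\eta\,\psi_y\ge0$ on $E$, and $\eta\,\psi_y\ge c$ on $E\cap I_y$.
\item[(ii)] $|\psi_y'(t)+b(t)\,q_y(t)|\le C\,k(y,t)$ on $[-1,1]$.
\item[(iii)] $\|\psi_y\|_1\le C\,n^{-1}\log n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\sigma:=\eta(y)=\pm1$. By Lemma~\ref{lem:bump}, there is an absolute constant $c_0>0$ such that $F:=c_0\,\delta(y)^{-2}J_y$ satisfies $0\le(t-y)^2F\le1$ on $[-1,1]$. Define
\[
G:=\eta-\sigma+\sigma(t-y)^2F\,,\qquad Q:=\frac{G}{(t-y)^2}-\frac{\eta'}{t-y}\,,\qquad \psi_y:=\frac{1-t^2}{n^2}\,Q\,.
\]
Then $G\in\cP_n$ and $\|G\|_\infty\le3$. Since $\eta'(y)=0$, we have $Q\in\cP_{n-2}$, and so $\psi_y\in\cP_n^0$.

(i) The derivative $\eta'$ vanishes on $E$. Hence, for $t\in E$,
\[
\eta(t)\,Q(t)=\left\{\begin{array}{ll}
F(t)\,, & \mbox{if }t\ne y\mbox{ and }\eta(t)=\sigma\,,\\[1mm]
2(t-y)^{-2}-F(t)\,, & \mbox{if }\eta(t)=-\sigma\,,\\[1mm]
F(y)-\sigma\eta''(y)/2\,, & \mbox{if }t=y\,.
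\end{array}\right.
\]
Each of these is at least $F(t)$, the last because $\sigma\eta$ has a maximum at $y$. Next, as $\eta(\pm1)=0$, Markov's inequality gives $1\le n^2(1-|t|)\le n^2(1-t^2)$ for $t\in E$. Therefore $1-t^2\ge n^2\delta(t)^2/4$ on $E$. On $E\cap I_y$ we obtain $\eta\psi_y\ge c_0\,\delta(t)^2/(8\,\delta(y)^2)\ge c$.

(ii) Put $\Delta:=|t-y|$, and suppose first that $\Delta>\delta(y)$. We have
\[
n^2\psi_y=\frac{(1-t^2)G}{(t-y)^2}-\frac{\omega}{t-y}\,,\qquad
n^2\Big(\psi_y'+\frac{b}{t-y}\Big)=\frac{((1-t^2)G)'+\omega}{(t-y)^2}-\frac{2(1-t^2)G}{(t-y)^3}\,.
\]
Here $1-t^2\le n^2\delta(t)^2$, and $|((1-t^2)G)'|\le Cn^2\delta(t)$ by~\eqref{BM}. Moreover, $\delta(t)\le2d_y(t)\le4\Delta$. It follows that
\[
|\psi_y|\le\frac{C\delta(t)}{\Delta}\,,\qquad \Big|\psi_y'+\frac b{t-y}\Big|\le\frac{C\delta(t)}{\Delta^2}\,.
\]
We also have $|q_y-1/(t-y)|\le\delta(y)/\Delta^2$. By Lemma~\ref{lem:scale}(i), both $\delta(t)/\Delta^2$ and $\delta(y)/\Delta^2$ are at most $Ck(y,t)$.

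Suppose now that $\Delta\le\delta(y)$. Taylor's formula gives
\[
Q(t)=\int_0^1\big[(1-\tau)\,G''-\eta''\big]\big(y+\tau(t-y)\big)\,d\tau\,.
\]
By~\eqref{BM2} and Lemma~\ref{lem:scale}(ii), $|Q|\le C\delta(y)^{-2}$ and $|Q'|\le C\delta(y)^{-3}$. Since $1-t^2\le Cn^2\delta(y)^2$ and $1/\delta(y)\le n^2$, we get $|\psi_y|\le C$ and $|\psi_y'|\le C/\delta(y)$. In this range $|q_y|\le1/\delta(y)\le Ck(y,t)$, so (ii) holds again.

(iii) Since $\delta\le2/n$, the two bounds just obtained for $|\psi_y|$ give $|\psi_y(t)|\le C/(n\,d_y(t))$. Integration completes the proof.
\end{proof}

\begin{lemma}\label{lem:hilbert}
Let $1\le p\le\infty$ and $f\in L^p$. There is a function $\Phi\ge0$ on $[-1,1]$ such that $\|\Phi\|_p\le CL_{n,p}\|f\|_p$ and
\[
\Big|\int\psi_y'f\,dt\Big|\le\Phi(s)\qquad\mbox{whenever }y\in E,\ \ s\in[-1,1],\ \ |s-y|\le\delta(y)\,.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test}(ii), the left-hand side is at most $CKf(y)+|\int q_y\,bf\,dt|$. Since $|q_y|\le2/d_y$, the last term is at most $4K_0f(y)$. By Lemma~\ref{lem:scale}, the choice $\Phi=C(Kf+K_0f)$ has the required pointwise property, and $\|\Phi\|_p\le C\log n\,\|f\|_p$.

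For $1<p<\infty$ we use two facts about the Hilbert transform $H$ (see~\cite[Section~5.1]{Grafakos}). Its norm on $L^p(\R)$ is at most $Cp^2/(p-1)$, and the conjugate Poisson integral of a function in $L^p(\R)$ is the Poisson integral of its Hilbert transform. The second fact gives
\[
\Big|\int q_y\,bf\,dt\Big|=\Big|\int_\R\frac{\delta(y)\,H(bf)(t)}{(t-y)^2+\delta(y)^2}\,dt\Big|\le2\,K\big(H(bf)\big)(y)\,.
\]
So we may also take $\Phi=C\big(Kf+K(H(bf))\big)$, whose norm is at most $Cp^2(p-1)^{-1}\|f\|_p$. We keep the better of the two choices.
\end{proof}

To pass from the jumps of a control to its values, we use the averages
\[
Af(t):=\int\kappa_t(s)f(s)\,ds\,,\qquad \kappa_t:=J_t\Big/\!\int J_t(s)\,ds\ \in\cP_{n-2}\,.
\]
By Lemma~\ref{lem:bump}, $\int J_t\ge c\,\delta(t)$, and therefore
\begin{equation}\label{kappa}
0\le\kappa_t(s)\le C\,\delta(t)^3/d_t(s)^4\le C\,k(t,s)\,.
\end{equation}

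\begin{lemma}\label{lem:average}
Let $u$ have bounded variation. For $s\in[-1,1]$, let $M(s)$ be the $|du|$-measure of $\{t:|t-s|\le a\,\delta(s)/32\}$. Then $|u-Au|\le C\,KM$ almost everywhere on $[-1,1]$.
\end{lemma}
\begin{proof}
The difference $|u(t)-u(s)|$ is at most the $|du|$-measure of the closed interval between $t$ and $s$. By Fubini's theorem and~\eqref{kappa},
\begin{equation}\label{tail}
|u(t)-Au(t)|\le\int\Big(\int_{|s-t|\ge|y-t|}\kappa_t(s)\,ds\Big)\,|du|(y)\le C\int\Big(\frac{\delta(t)}{d_t(y)}\Big)^3\,|du|(y)\,.
\end{equation}
Let $B_y:=\{s\in[-1,1]:|s-y|\le a\,\delta(y)/512\}$, an interval of length at least $c\,\delta(y)$. For $s\in B_y$, Lemma~\ref{lem:scale} gives
\[
\delta(s)\asymp\delta(y)\,,\qquad d_t(s)\le3\,d_t(y)\,,\qquad |y-s|\le a\,\delta(s)/32\,.
\]
Using also $\delta(t)^2\le8\,\delta(s)\,d_t(s)$, we find that
\[
\Big(\frac{\delta(t)}{d_t(y)}\Big)^3\le C\int_{B_y}\frac{\delta(t)^3}{\delta(s)\,d_t(s)^3}\,ds\le C\int_{B_y}k(t,s)\,ds\,.
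\]
Insert this into~\eqref{tail} and exchange the integrals. For fixed $s$, the set of $y$ with $s\in B_y$ has $|du|$-measure at most $M(s)$, and the lemma follows.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}[Near-optimality in $L^p$]\label{thm:upper}
Let $n\ge2$, $1\le p\le\infty$ and $w\in L^p$. The solution of Problem~(Ptv) satisfies
\begin{equation}\label{upper}
\|\ut\|_p\le C\,L_{n,p}\,\|w\|_p\,.
\end{equation}
More generally, for every Lipschitz function $g$ on $[-1,1]$,
\begin{equation}\label{approx}
\|\ut-w\|_p\le C\,\Big(L_{n,p}\,\|w-g\|_p+\frac{\log n}{n}\,\|g'\|_\infty\Big).
\end{equation}
\end{theorem}
\begin{proof}
Write $u:=\ut$, $f:=w-g$ and $\varepsilon:=n^{-1}\log n\,\|g'\|_\infty$. Let $\eta$ be an adjoint polynomial for $u$, and take $\Phi$ from Lemma~\ref{lem:hilbert}. Since $du=\eta\,|du|$ is concentrated on $E$, Lemma~\ref{lem:test}(i) and~\eqref{parts} give
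\begin{equation}\label{key}
c\,|du|(I_y)\le\int\psi_y\,du=-\int\psi_y'f\,dt+\int\psi_y\,g'\,dt\qquad\mbox{for every }y\in E\,.
\end{equation}
Suppose that $M(s)>0$. Then the interval defining $M(s)$ contains some $y\in E$. As $\delta(s)\le16\,\delta(y)$, the part of this interval in $[-1,1]$ lies in $I_y$. By~\eqref{key}, Lemma~\ref{lem:hilbert} and Lemma~\ref{lem:test}(iii), we obtain $M(s)\le C(\Phi(s)+\varepsilon)$. Hence
\[
\|M\|_p\le C\,\big(L_{n,p}\|f\|_p+\varepsilon\big)\,.
\]
Because $\kappa_t\in\cP_{n-1}$ and $u\in\cU(w)$, we have $Au=Aw$. Thus
\[
u-w=(u-Au)+(Af-f)+(Ag-g)\,.
\]
The first term has norm at most $C\|M\|_p$, by Lemmas~\ref{lem:average} and~\ref{lem:scale}(iii). By~\eqref{kappa}, the second has norm at most $C\|f\|_p$, and the third is bounded pointwise by $C\delta(t)\|g'\|_\infty\le C\varepsilon$. As $L_{n,p}\ge\log2$, this proves~\eqref{approx}. Taking $g=0$ gives~\eqref{upper}.
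\end{proof}

\begin{remark}\rm
Fix $1<p<\infty$ and $w\in L^p$, and let $n\to\infty$. Since Lipschitz functions are dense in $L^p$, \eqref{approx} shows that $\ut\to w$ in $L^p$. Reconstructing a function from its moments by minimizing total variation therefore converges, even if the function does not have bounded variation.
\end{remark}

\subsection{Multi-Objective Optimal Control}

Following~\cite{Kaya}, let $\varphi_1(u):=\frac12\|u\|_2^2$ and $\varphi_2(u):=\tv(u)$. A feasible control is a {\em Pareto solution} if no feasible control is better in one of these objectives and at least as good in the other. For $\alpha>0$, let $u_\alpha$ be the feasible control that minimizes $\varphi_1+\alpha\varphi_2$. It exists because bounded sets of functions of bounded variation are relatively compact in $L^2$, and it is unique by strict convexity. Each $u_\alpha$ is a Pareto solution.

\begin{theorem}[Width of the Pareto front]\label{thm:pareto}
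There is an absolute constant $C$ such that, for every $n\ge2$ and all boundary conditions, every Pareto solution $u$ satisfies
\[
\varphi_1(\ue)\le\varphi_1(u)\le\varphi_1(\ut)\le C\,\varphi_1(\ue)\,.
\]
Moreover, $u_\alpha\to\ut$ in $L^2$ as $\alpha\to\infty$.
\end{theorem}
\begin{proof}
Since $\varphi_2(\ut)\le\varphi_2(u)$, a Pareto solution cannot have more energy than $\ut$. The last inequality is~\eqref{upper} with $p=2$ and $w=\ue$. Next, $\tv(u_\alpha)\le\tv(\ut)+\varphi_1(\ut)/\alpha$. So the family $\{u_\alpha:\alpha\ge1\}$ is relatively compact in $L^2$. By lower semicontinuity, each of its limit points as $\alpha\to\infty$ solves Problem~(Ptv), and so equals $\ut$.
\end{proof}

\begin{remark}\rm
In particular, the single control $\ut$ minimizes $\varphi_1+\alpha\varphi_2$ to within the factor $C$ for all weights $\alpha$ at once.
\end{remark}

\section{Examples}\label{sec:examples}

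\subsection{The Double Integrator}

For $n=2$, the only adjoint polynomials are $\pm(1-t^2)$. Hence $\ut=c_1+c_2\sgn t$, which is the asymptotic control of~\cite{Kaya}, and its projection is $\ue=c_1+\frac32c_2t$. The total variations are $2|c_2|$ and $3|c_2|$, in the ratio $2/3$ found there. The energies are in the ratio
\[
\frac{\varphi_1(\ut)}{\varphi_1(\ue)}=\frac{c_1^2+c_2^2}{c_1^2+\frac34c_2^2}\,,
\]
so that $R_{2,2}^2=4/3$. Equality is reached when the initial and final velocities agree and $c_2\ne0$.

\subsection{Switching at Chebyshev Points}

Let $T_n$ be the Chebyshev polynomial, and put
\[
\gamma:=\cos\frac{\pi}{2n}\,,\qquad \eta(t):=T_n(\gamma t)\,,\qquad \theta_j:=\frac{j\pi}n\,,\qquad y_j:=\frac{\cos\theta_j}{\gamma}\,.
\]
This $\eta$ belongs to $\cP_n^0$ and goes back to Schur~\cite{Schur}. We have $E=\{y_1,\dots,y_{n-1}\}$ and $\eta(y_j)=(-1)^j$. By Lemma~\ref{lem:opt}, a step function $u$ with jumps $m_j$ at the points $y_j$ has minimum total variation whenever the numbers $(-1)^jm_j$ are all nonnegative or all nonpositive.

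We record two formulas. Let $\omega=(1-t^2)\eta'$ as before. Chebyshev's differential equation gives $\omega'(y_j)=-(-1)^jn^2\rho_j$, where
\[
\rho_j:=1-\frac{\sin^2(\pi/2n)}{\sin^2\theta_j}\in[1/2,\,1]\,.
\]
By partial fractions,
\begin{equation}\label{lagrange}
\frac{\psi(z)}{\omega(z)}=\sum_{j=1}^{n-1}\frac{(-1)^j\,\psi(y_j)}{n^2\rho_j\,(y_j-z)}\qquad\mbox{for all }\psi\in\cP_n^0\,.
\end{equation}
Next, the points $y_j$ divide $[-1,1]$ into intervals, and the two adjacent to $y_j$ have length at least $c\,n^{-1}\sin\theta_j$. On one of them $|u|\ge|m_j|/2$. Hence
\begin{equation}\label{cells}
\|u\|_p\ge c\,\Big(\sum_j\frac{\sin\theta_j}{n}\,|m_j|^p\Big)^{1/p}\quad(p<\infty)\,,\qquad \|u\|_\infty\ge\frac12\max_j|m_j|\,.
\end{equation}

\begin{theorem}[Sharpness]\label{thm:lower}
For all $n\ge2$ and $1\le p\le\infty$, one has $R_{n,p}\ge c\,L_{n,p}$.
\end{theorem}
\begin{proof}
In each case we choose a step function $w$ and use~\eqref{lagrange} to find numbers $m_j$ such that $\int\psi\,dw=\sum_jm_j\psi(y_j)$ on $\cP_n^0$. The step function with these jumps and the same mean as $w$ lies in $\cU(w)$. If the $m_j$ alternate in sign as above, it equals $\ut$.

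\medskip\noindent
{\em (i) The case $1\le p\le2$: a short final burst.} Let $p':=p/(p-1)$ and $\lambda:=\min\{\log n,p'\}$, so that $L_{n,p}\le2\lambda$. Put $z:=\cos(3\pi/4n)/\gamma\in(y_1,1)$, and let $w$ be the indicator function of $[z,1]$. Then $\|w\|_p^p=1-z\asymp n^{-2}$, and
\[
\eta'(z)=\frac{\gamma n\sin(3\pi/4)}{\sin(3\pi/4n)}\ge c\,n^2\,,
\]
so $\omega(z)\ge c$. By~\eqref{lagrange},
\[
m_j=\frac{(-1)^j\,\omega(z)}{n^2\rho_j\,(y_j-z)}\,.
\]
Since $0<z-y_j\le Cj^2/n^2$, the signs alternate and $|m_j|\ge c/j^2$. For $j\le e^\lambda/2\le n/2$, we have $\sin\theta_j\ge2j/n$ and $j^{-2(p-1)}\ge e^{-4}$. Hence~\eqref{cells} gives
\[
\frac{\|\ut\|_p^p}{\|w\|_p^p}\ge c\sum_{j\le e^\lambda/2}j^{1-2p}\ge c\sum_{j\le e^\lambda/2}\frac1j\ge c\,\lambda\,.
\]
Finally, $\lambda^{1/p}=\lambda\cdot\lambda^{-1/p'}\ge e^{-1/e}\lambda$, because $\lambda\le p'$.

\medskip\noindent
{\em (ii) The case $2\le p\le\infty$: an oscillation that stops at the midpoint.} Let $\lambda:=\min\{\log n,p\}$, so that again $L_{n,p}\le2\lambda$. Constant controls show that $R_{n,p}\ge1$, so we may assume $\lambda\ge6$.

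The zeros of $\eta$ are $z_i:=\cos((2i-1)\pi/2n)/\gamma$, for $1\le i\le n$. Let $w_0$ vanish near $-1$ and jump by $n/\eta'(z_i)$ at each $z_i\in(-1,0)$. These jumps alternate in sign. Their sizes $\sin((2i-1)\pi/2n)/\gamma$ increase with time and are at most $\sqrt2$, so $|w_0|\le\sqrt2$. Let $v$ vanish near $-1$ and jump by $2(-1)^j$ at each $y_j$. Then $w:=w_0+v$ satisfies $|w|\le4$. By~\eqref{lagrange},
\[
m_j=(-1)^j\Big(2+\frac{S(y_j)}{n\rho_j}\Big),\qquad\mbox{where}\quad S(y):=\sum_{z_i<0}\frac{1-z_i^2}{y-z_i}\,.
\]
If $y_j\ge0$, then $S(y_j)\ge0$. To treat $y_j<0$, note that $\sum_i(y_j-z_i)^{-1}=\eta'(y_j)/\eta(y_j)=0$ and $\sum_iz_i=0$. Therefore
\[
\sum_{i=1}^n\frac{1-z_i^2}{y_j-z_i}=\sum_{i=1}^n(y_j+z_i)=n\,y_j\,.
\]
The terms on the left with $z_i\ge0$ are nonpositive, so $S(y_j)\ge ny_j\ge-n$. Thus $(-1)^jm_j\ge0$ for all $j$.

Consecutive zeros $z_i$ are less than $5/n$ apart, and so are consecutive points $y_j$. For $0\le y\le5e^{-\lambda}$, the zeros in $[-1/2,0)$ give
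\[
S(y)\ge\frac34\sum_{1\le l\le n/10}\frac1{y+5l/n}\ge\frac{3n}{20}\log\frac{y+1/2}{y+5/n}\ge\frac{3n}{20}\,(\lambda-\log20)\ge\frac{3n\lambda}{40}\,.
\]
At least $ne^{-\lambda}/2$ of the points $y_j$ lie in this range. For each of them, $|m_j|\ge3\lambda/40$ and $\sin\theta_j\ge1/2$. By~\eqref{cells}, $\|\ut\|_p\ge c\,\lambda\,e^{-\lambda/p}\ge c\,\lambda$, whereas $\|w\|_p\le6$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{main}. The same switching times show that the value $4/3$ does not persist at high order.

\begin{theorem}[Energy ratio at high order]\label{thm:pi}
One has $\liminf_{n\to\infty}R_{n,2}^2\ge\pi^2/4$.
\end{theorem}
\begin{proof}
Fix an integer $N\ge1$, and let $h(\theta):=\sin^{2N}\theta=\sum_{|l|\le2N}h_le^{il\theta}$, so that $h_l=h_{-l}$ is real. Let $n>2N$. The $O$-terms below may depend on $N$. We parametrize the slightly larger interval $I:=[-1/\gamma,1/\gamma]$ by $\gamma t=\cos\theta$, with $0\le\theta\le\pi$, and define
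\[
u:=(-1)^{j-1}h(\theta_j)\quad\mbox{for }\theta_{j-1}<\theta<\theta_j\,,\quad 1\le j\le n\,.
\]
The jumps of $u$ alternate, so its restriction to $[-1,1]$ has minimum total variation for its own boundary conditions. Also $u=h(\theta)\sgn\sin n\theta+O(1/n)$ uniformly, and so $\|u\|_2^2\to\int_0^\pi h^2\sin\theta\,d\theta$.

For $P\in\cP_{n-1}$, the function $P(t)\sin\theta$ is a sine polynomial of degree at most $n$. Since $\sgn\sin n\theta=\frac4\pi\sum_{r\ \rm odd}r^{-1}\sin rn\theta$, the function $h(\theta)\sgn\sin n\theta$ has the same first $n$ moments on $I$ as
\[
v:=\frac4\pi\sum_{l\le0}h_l\sin(n+l)\theta\,.
\]
Suppose that $\|P\|_2=1$. The Legendre expansion gives $|P|\le n$ on $[-1,1]$. By Chebyshev's growth inequality, $|P|\le n\,T_n(1/\gamma)\le Cn$ on $I$. The set $I\setminus[-1,1]$ has length $O(n^{-2})$, and $u$ and $v$ are bounded uniformly in $n$. Hence $\int_{-1}^1(u-v)P\,dt=O(1/n)$, uniformly in $P$. The projection $\ue$ of $u$ therefore satisfies $\|\ue\|_2\le\|v\|_2+O(1/n)$. Moreover,
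\[
\gamma\,\|v\|_2^2\le\int_0^\pi v^2\,d\theta=\frac8\pi\sum_{l\le0}h_l^2=\frac4{\pi^2}\Big(\int_0^\pi h^2\,d\theta+\pi h_0^2\Big).
\]
It follows that
\[
\liminf_{n\to\infty}R_{n,2}^2\ge\frac{\pi^2}4\cdot\frac{\int_0^\pi h^2\sin\theta\,d\theta}{\int_0^\pi h^2\,d\theta+\pi h_0^2}\,.
\]
As $N\to\infty$, the function $h^2$ concentrates at $\pi/2$, while $\int_0^\pi h^2\,d\theta\asymp N^{-1/2}$ and $h_0^2\asymp N^{-1}$. So the last fraction tends to $1$.
\end{proof}

\subsection{A Point Mass with Friction}

Theorem~\ref{thm:pareto} does not extend to all linear systems, even with two states. Consider $\dot x_1=x_2$, $\dot x_2=-\beta x_2+u$ on $[0,1]$, with $\beta>0$. The boundary conditions prescribe the integrals of $u$ against $1$ and $e^{-\beta(1-t)}$. The function
\[
\eta_0(t):=t-\frac{e^{\beta t}-1}{e^\beta-1}
\]
vanishes at $0$ and $1$, and its derivative is a combination of these two functions. It is strictly concave, with its maximum at $1-\ell$, where $\ell:=\beta^{-1}\log\big(\beta/(1-e^{-\beta})\big)$. By the argument of Lemma~\ref{lem:opt}, the indicator function $u$ of $[1-\ell,1]$ is the unique control of minimum total variation for its own boundary conditions.

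The squared $L^2$-norm of $u$ is $\ell$. As $\beta\to\infty$, the functions $1$ and $\sqrt{2\beta}\,e^{-\beta(1-t)}$ are asymptotically orthonormal. Their inner products with $u$ are $\ell$ and at most $\sqrt{2/\beta}$. The minimum-energy control is the projection of $u$ onto their span, so its squared norm is at most $(2+o(1))/\beta$. The energy ratio is thus at least $(\frac12-o(1))\log\beta$, which is unbounded.

\section{Conclusion and Future Work}\label{sec:conclusion}

For a chain of integrators with fixed end states and an unconstrained control, minimizing total variation raises the energy by at most an absolute factor. We have also found the exact order of the corresponding factor for every $L^p$-norm. It grows with $n$ only for fuel and peak force, and then logarithmically.

The constant produced by our proof is large, and we have not tried to optimize it. The main question left open is the value of $\sup_nR_{n,2}^2$, which we have shown to be finite and at least $\pi^2/4$. We do not know whether it equals $\pi^2/4$.

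The example with friction raises the further question of which linear systems have an energy ratio that is bounded uniformly in the length of the horizon. Lemma~\ref{lem:test} relies on dividing the adjoint variable by $t-y$ without leaving the space of polynomials, and a general system offers no such operation. Intermediate waypoints, which replace polynomials by splines, present the same difficulty.

\end{document}
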